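\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\re}{{\mathbb{R}}}
\newcommand{\dd}{{\mathrm{d}}}
\newcommand{\N}{{\mathcal{N}}}
\newcommand{\ipr}[2]{\langle #1, #2 \rangle}

\begin{document}

\title[Basis Functions for Monotone Smoothing Splines]
{The Number of Basis Functions Needed for\\ Monotone Smoothing Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines, up to constant factors, how many basis functions a
monotone control theoretic spline needs when the basis is chosen from the system
and the sampling instants alone. We consider a single-input single-output system
of relative degree at least two and $m\geq3$ sampling instants with gaps $h_i$,
under a mild condition on the first instant. For $K\geq2$, the least dimension
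of a subspace that attains the optimal cost within the factor $K$, for all data,
weights and smoothing parameters, is shown to be of order
$m+\sum_i|\log(h_{i+1}/h_i)|/\log K$. The constants depend only on the system
and the horizon. In particular, the dimension cannot be bounded in terms of $m$,
even for cubic splines with three samples. The lower bound comes from small
smoothing parameters. The upper bound is attained by explicit subspaces, which
also reach the factor $1+\epsilon$ at a cost polynomial in $1/\epsilon$. For
some systems of relative degree one, no finite-dimensional subspace attains any
finite factor.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
A {\em control theoretic spline} is the output of a linear system whose input
balances control energy against the misfit at $m$ sampling
instants~\cite{SEM,EM}. Although the input ranges over $L^2$, the representer
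theorem~\cite{KW} places the optimal one in a space $V_m$ spanned by $m$
explicit functions. This space depends on the system and the sampling instants,
but not on the data, the weights or the smoothing parameter.

When the output is required to be {\em monotone}, the optimal curve acquires
further knots, at places that depend on the data~\cite{Utr,AE,EM}. Nagahara and
Martin~\cite{NM} treat general linear systems by keeping the input in $V_m$ and
discretizing the constraint. Their quadratic programs return monotone curves,
and the optimal values converge to the best cost available in $V_m$. They
mention, without pursuing it, that a larger family of basis functions could be
used. Later methods do enlarge the space. Aubin-Frankowski and
Szab\'o~\cite{AS} prove a representer theorem and convergence for tightened
constraints, and Grammont, Bachoc and L\'opez-Lopera~\cite{GBL} give error bounds
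for piecewise linear approximations. These results concern a given smoothing
problem. They do not say how large a space must be to take over the role of
$V_m$.

Approximation theory gives partial information. Monotone data always have a
monotone $C^1$ piecewise cubic interpolant with knots at the
samples~\cite{FC}, whereas for convex data no fixed degree suffices~\cite{PR}.
This is a matter of existence and does not control the energy. Jackson-type
estimates for monotone splines hold on arbitrary knots, with constants that
depend on the ratio of adjacent cells~\cite{KLP}. Jiang and Luli~\cite{JL}
construct monotone Hermite interpolants with the least $\|\ddot y\|_{L^\infty}$,
without confining them to a prescribed spline space. Constrained
widths~\cite{DPSW} compare all subspaces of a given dimension, but measure the
absolute error over a fixed class of functions.

Here we ask for the least dimension $N_K$ of a subspace on which the monotone
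problem attains its true optimal cost within a factor $K$, for all data, weights
and smoothing parameters. Let $h_1,\dots,h_{m-1}$ be the sampling gaps and put
\begin{equation}
 \Lambda:=\sum_{i=1}^{m-2}\Bigl|\log\frac{h_{i+1}}{h_i}\Bigr|.
 \label{eq:Lambda}
\end{equation}
For every system of relative degree at least two, and every sampling pattern
that satisfies Assumption~\ref{ass:t1} below, we prove
\begin{equation}
 N_K\asymp m+\frac{\Lambda}{\log K}\quad(K\geq2),\qquad
 m+\Lambda\lesssim N_{1+\epsilon}\lesssim\epsilon^{-\gamma}(m+\Lambda)
 \quad(0<\epsilon\leq1).
 \label{eq:main}
\end{equation}
The constants and the exponent $\gamma$, which we do not optimize, depend only
on the system and the horizon. The space $V_m$ itself attains no finite factor
once $m\geq4$. Thus the method of~\cite{NM} can be given a guarantee with a
fixed factor and $O(m)$ unknowns exactly when $\Lambda=O(m)$. We count unknowns
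only, and not the inequalities used to discretize the constraint. We know of no
earlier bound that relates the dimension of such a space to the sampling
pattern.

Section~\ref{sec:def} states the problem and examines $V_m$.
Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and the upper bounds
in \eqref{eq:main}. Section~\ref{sec:one} treats relative degree one, where the
answer is different. Examples follow in Section~\ref{sec:ex}, and
Section~\ref{sec:concl} concludes.

\subsection*{Notation}
Function spaces are over $[0,T]$ unless another interval is named. The norm and
the inner product of $L^2$ are $\|\cdot\|$ and $\ipr{\cdot}{\cdot}$, and $H^d$ is
the Sobolev space of order $d$. For $U\subseteq H^d$, the set of nondecreasing
functions in $U$ is $U_+$. The length of an interval $I$ is $|I|$. A
{\em constant} is a positive number that depends only on the system and on $T$.
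We write $a\lesssim b$ if $a\leq cb$ for a constant $c$, and $a\asymp b$ if
$a\lesssim b\lesssim a$.

\section{Monotone Smoothing Splines on a Subspace}
\label{sec:def}
Consider the single-input single-output system
\[
 \dot x=Ax+Bu,\quad y=Cx,\quad x(0)=x_0\in\re^n,
\]
whose transfer function $P(s)=C(sI-A)^{-1}B\not\equiv0$ has relative degree
$d\geq1$. The following is the problem of~\cite{NM}, except that we also allow
$t_1=0$.

\begin{prob}[Monotone smoothing splines]
\label{prob:spline}
Let $0\leq t_1<\dots<t_m=T$, $\alpha\in\re^m$, $\lambda>0$ and
$w_1,\dots,w_m>0$. Minimize
$\lambda\|u\|^2+\sum_i w_i(y(t_i)-\alpha_i)^2$
over all $u\in L^2$ and $x_0\in\re^n$ whose output is nondecreasing on $[0,T]$.
\end{prob}

We call $G_i:=[t_i,t_{i+1}]$ a {\em gap}, and put $h_i:=|G_i|$ and
$h:=\min_ih_i$. The next assumption is in force throughout. It holds, for
example, for the instants $t_i=i$ used in~\cite{NM}.

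\begin{assum}
\label{ass:t1}
We have $m\geq3$, and either $t_1=0$ or $h\leq t_1\leq T/2$.
\end{assum}

Rescaling $u$ only changes $\lambda$ by a constant factor, so we take
$CA^{d-1}B=1$. Define the free responses, the forced response and the energy
seminorm by
\[
 \N:=\{Ce^{At}x_0:x_0\in\re^n\},\qquad
 (Su)(t):=\int_0^tCe^{A(t-\tau)}Bu(\tau)\,\dd\tau,
\]
\[
 E(y):=\min\{\|u\|:y-Su\in\N\}.
\]
We need some standard facts about them.

\begin{prop}
\label{prop:basic}
The set of outputs is $H^d$, and the following hold.
\begin{enumerate}
\item[(a)] $\|Su\|_{H^d}+\|(Su)^{(d)}-u\|_{H^1}\lesssim\|u\|$.
\item[(b)] There is a linear map $L:H^d\to L^2$ with $g-SLg\in\N$ and
$\|Lg-g^{(d)}\|\lesssim\|g\|_{C^{d-1}}$.
\item[(c)] $E(y)\lesssim\|y\|_{H^d}\lesssim E(y)+\max_{[T/2,T]}|y|$.
\end{enumerate}
\end{prop}
\begin{proof}
The derivatives of $Su$ of order less than $d$ vanish at $0$, and
$(Su)^{(d)}=u+\kappa*u$ with $\kappa(t)=CA^de^{At}B$. This gives (a). The inverse
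of this Volterra operator is $f\mapsto f+\tilde\kappa*f$, with the smooth kernel
$\tilde\kappa(t)=-CA^de^{(A-BCA^d)t}B$.

The rows $C,\dots,CA^{d-1}$ are linearly independent. Hence there is $y_0\in\N$,
depending linearly on $g(0),\dots,g^{(d-1)}(0)$, that has these same derivatives
at $0$. Put $v=g-y_0$ and $Lg=v^{(d)}+\tilde\kappa*v^{(d)}$. Then $SLg=v$, and one
integration by parts in the convolution gives (b).

The first inequality in (c) follows from (b). The second follows from (a),
because $\max_{[T/2,T]}|\cdot|$ is a norm on the finite-dimensional space $\N$ of
analytic functions.
\end{proof}

Problem~\ref{prob:spline} is therefore the minimization over $H^d_+$ of
\[
 J(y):=\lambda E(y)^2+\sum_{i=1}^mw_i\bigl(y(t_i)-\alpha_i\bigr)^2 .
\]
A linear subspace $U\subseteq H^d$ is called {\em $K$-optimal for $(\lambda,w)$}
if
\[
 \inf_{y\in U_+}J(y)\leq K\inf_{y\in H^d_+}J(y)\quad\text{for all }\alpha\in\re^m.
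\]
It is {\em $K$-optimal} if this holds for all $(\lambda,w)$.

\begin{prob}
Given the system, the sampling instants and $K>1$, find the least dimension
$N_K$ of a $K$-optimal subspace.
\end{prob}

\begin{rem}
Restricting the input to a space $V$ restricts the output to $\N+SV$, which has
dimension at most $n+\dim V$. Conversely, the input of least norm depends
linearly on the output. So $N_K$ differs by at most $n$ from the number of basis
functions needed for the input.
\end{rem}

The space used in~\cite{NM} is $V_m=\mathrm{span}\{\phi_{t_1},\dots,\phi_{t_m}\}$,
where $\phi_t(\tau)=Ce^{A(t-\tau)}B$ for $\tau<t$ and $\phi_t(\tau)=0$ otherwise.
It has to be replaced, however regular the sampling is.

\begin{prop}
\label{prop:Vm}
If $d\geq2$ and $m\geq4$, then $U=\N+SV_m$ is not $K$-optimal for any $K$.
\end{prop}
\begin{proof}
Take $\alpha=(0,0,1,\dots,1)$ and $w_i=1$, and let $\lambda\to0$. These data have
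a smooth monotone interpolant, so the optimal cost is $O(\lambda)$. If $U$ were
$K$-optimal, there would be functions in $U_+$ with bounded energy whose samples
tend to $\alpha$. They are bounded by Proposition~\ref{prop:basic}(c), so some
$y\in U_+$ interpolates $\alpha$. Then $y=0$ on $G_1$ and $y=1$ on $G_3$.

Let $p(t)=Ce^{At}B$ and $\Gamma(t)=-\int_0^tp(t-\tau)p(-\tau)\,\dd\tau$. On each
side of $t_i$, the function
$S\phi_{t_i}(t)=\int_0^{\min(t,t_i)}p(t-\tau)p(t_i-\tau)\,\dd\tau$
coincides with an entire function. The right one minus the left one is
$\Gamma(t-t_i)$. Consequently there are real $\eta_2,\eta_3$ with
\[
 \eta_2\Gamma(t-t_2)+\eta_3\Gamma(t-t_3)\equiv1 .
\]
The Laplace transform of $\Gamma$ is $P(s)P(-s)$. Thus
$\Gamma(t)=\sum_\sigma q_\sigma(t)e^{\sigma t}$, summed over the poles of this
product, where $\deg q_\sigma+1$ is the order of the pole. Since $P$ is real, the
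poles on the imaginary axis have even order.

The identity shows that $0$ is a pole, so $q_0$ has odd degree. This forces
$\eta_3=-\eta_2\neq0$ and $\deg q_0=1$. For a pole $\sigma\neq0$ the identity now
gives $q_\sigma(t-t_3)=e^{\sigma h_2}q_\sigma(t-t_2)$, so $e^{\sigma h_2}=1$ and
$q_\sigma$ is constant. That would be a simple imaginary pole, which is
impossible. Hence $P(s)P(-s)$ has only two poles, counted with multiplicity,
although its relative degree is $2d\geq4$. This is a contradiction.
\end{proof}

\section{Lower Bound on the Dimension}
\label{sec:lower}
A short gap prescribes the slope of the curve. If the increment over a long
neighboring gap is small, a monotone curve must lose this slope within a thin
layer, and the data determine the width of the layer. We show that widths which
differ by a suitable power of $K$ need separate basis functions, and that these
needs add up over the gaps. The subspace may even depend on $\lambda$ and $w$.

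We use a standard estimate (see~\cite{Alon}). If a $k\times k$ real matrix $X$
has nonzero diagonal entries, then
\begin{equation}
 \sum_{a\neq b}X_{ab}^2\leq X_{bb}^2\ \text{ for all }b
 \quad\Longrightarrow\quad \operatorname{rank}X\geq k/2 .
 \label{eq:rank}
\end{equation}
Indeed, after the columns are scaled to have $X_{bb}=1$, we get
$k^2=(\operatorname{tr}X)^2\leq\operatorname{rank}X\cdot\sum X_{ab}^2
\leq2k\operatorname{rank}X$.

\begin{thm}
\label{thm:lower}
Let $d\geq2$ and let Assumption~\ref{ass:t1} hold. There is a constant $c_0$ with
the following property. If $K\geq2$ and $U$ is $K$-optimal for one pair
$(\lambda,w)$ such that
\begin{equation}
 K\lambda\leq c_0\,h^{2d-1}\min_iw_i,
 \label{eq:small}
\end{equation}
then $\dim U\gtrsim m+\Lambda/\log K$. In particular,
$N_K\gtrsim m+\Lambda/\log K$.
\end{thm}
\begin{proof}
{\em Step 1: test data.}
Fix a smooth $\varphi:\re\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes
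outside $(-1,1)$. For $x\in[t_1,T]$ and $h/2\leq s\leq T-t_1$, let
\[
 y(t)=s^{-1/2}\int_0^t\varphi\Bigl(\frac{\tau-x}{s}\Bigr)\dd\tau .
\]
Then $0\leq y\leq2s^{1/2}$ and $E(y)\lesssim\|y\|_{H^d}\lesssim s^{1-d}$. For the
data $\alpha_i=y(t_i)$, choose $\tilde y\in U_+$ with
$J(\tilde y)\lesssim K\lambda s^{2-2d}$. Write $z=z_{x,s}\geq0$ for the derivative
of $\tilde y$, and put $\xi_i=\int_{G_i}(z-\dot y)$.

Since $h^{2d-1}s^{2-2d}\lesssim h^3/s^2$, we can fix $c_0$ so that
\eqref{eq:small} implies
$\sum_i(\tilde y(t_i)-\alpha_i)^2\leq h^3/(128s^2)\leq s/16$.
By monotonicity $|\tilde y|\leq3s^{1/2}$ on $[t_1,T]$, and
\begin{equation}
 \sum_i\xi_i^2\leq\frac{h^3}{32s^2}\leq\frac h8,\qquad
 \int_{t_1}^Tz\leq3s^{1/2}.
 \label{eq:mass}
\end{equation}
Proposition~\ref{prop:basic}(c) gives $\|\tilde y\|_{H^d}\lesssim K^{1/2}s^{1-d}$.
For $[t,t+s]\subseteq[t_1,T]$, the function $v(\tau)=s^{-1/2}\tilde y(t+s\tau)$
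therefore satisfies $|v|\leq3$ and $\|v^{(d)}\|_{L^2[0,1]}\lesssim K^{1/2}$. As
$d\geq2$, it follows that $\|v\|_{H^2[0,1]}\lesssim K^{1/2}$. Hence, for
$t,t'\in[t_1,T]$ with $|t-t'|\leq s$,
\begin{equation}
 s^{1/2}z(t)\lesssim K^{1/2},\qquad
 s^{1/2}|z(t)-z(t')|\lesssim\bigl(K|t-t'|/s\bigr)^{1/2}.
 \label{eq:holder}
\end{equation}
A matrix whose entries are linear functionals (one for each row) applied to
functions $z_{x,s}$ (one for each column) has rank at most $\dim U$.

{\em Step 2: the term $m$.}
For each gap $G_b$, take for $x$ its midpoint and $s=h_b/2$, and put
$X_{ab}=\int_{G_a}z_{x,s}$. The integral of $\dot y$ is at least
$(h/2)^{1/2}=2(h/8)^{1/2}$ over $G_b$ and is zero over the other gaps. By
\eqref{eq:mass}, $\sum_{a\neq b}X_{ab}^2\leq h/8\leq X_{bb}^2$. So
\eqref{eq:rank} gives $\dim U\geq(m-1)/2$.

{\em Step 3: choice of layers.}
Suppose that the terms of \eqref{eq:Lambda} with $h_{i+1}>h_i$ contribute at
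least $\Lambda/2$. Otherwise, exchange left and right in what follows, which is
possible because \eqref{eq:mass} and \eqref{eq:holder} are symmetric. Put
$Q=c_1K^3$, where the constant $c_1\geq1$ will be chosen last.

A {\em layer} is a pair $(i,s)$ in which $2\leq i\leq m-1$ and $s$ is an integer
power of $Q$ with
\[
 Qh_{i-1}\leq s\leq h_i/Q .
\]
There are at least $\log(h_i/h_{i-1})/\log Q-3$ layers with a given $i$. For each
$s$, order the layers by $i$ and discard the second, the fourth, and so on. The
number $k$ of remaining layers satisfies
\begin{equation}
 k\geq\frac{\Lambda}{4\log Q}-\frac{3m}{2}.
 \label{eq:count}
\end{equation}
For remaining layers $a=(j,\sigma)$ and $b=(i,s)$, now define
\[
 X_{ab}=\sigma^{-1/2}\int_{t_j}^{t_j+\sigma}z_{t_i,s}\ \geq0 .
\]
We fix the column $b=(i,s)$ and write $z=z_{t_i,s}$.

{\em Step 4: the diagonal entry.}
On $G_{i-1}$ we have $\dot y=s^{-1/2}$, and
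$|\xi_{i-1}|/h_{i-1}\leq s^{-1/2}/4$ by \eqref{eq:mass}. So
$s^{1/2}z(t')\geq3/4$ for some $t'\in G_{i-1}$. By \eqref{eq:holder}, there is a
constant $c_2\leq1$ such that $s^{1/2}z\geq1/2$ at all points of $[t_1,T]$ within
$2c_2s/K$ of $t'$. If $c_1\geq1/c_2$, then $h_{i-1}\leq c_2s/K$, and these points
include $[t_i,t_i+c_2s/K]$. Thus $X_{bb}\geq c_2/(2K)$.

{\em Step 5: the other entries.}
Let $\Omega=(t_i-s,t_i+s)$. We divide the layers $a=(j,\sigma)\neq b$ into three
classes.

(i) $G_j$ does not meet $\Omega$. Then $X_{ab}\leq\sigma^{-1/2}\xi_j$. For a given
$j$, the sum of $1/\sigma$ is at most $2/(Qh)$. By \eqref{eq:mass}, this class
contributes at most $1/Q$ to $\sum_aX_{ab}^2$. It contains all $a\neq b$ with
$\sigma=s$: such a $G_j$ is separated from $t_i$ by a gap of length at least
$Qs$, namely $G_i$ if $j>i$ and the gap of a discarded layer if $j<i$.

(ii) $G_j$ meets $\Omega$ and $\sigma\geq Qs$. Then $h_j>|\Omega|$, so at most two
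values of $j$ occur. By \eqref{eq:mass}, $X_{ab}^2\leq9s/\sigma$. The contribution
is at most $36/Q$.

(iii) $G_j$ meets $\Omega$ and $\sigma\leq s/Q$. By \eqref{eq:holder},
$X_{ab}^2\lesssim K\sigma/s$. For a given $j$, the sum of $\sigma$ is at most
$2\min(h_j,s)/Q$. All but two of these gaps lie in $\overline\Omega$, so
$\sum_j\min(h_j,s)\leq4s$. The contribution is $\lesssim K/Q$.

Altogether $\sum_{a\neq b}X_{ab}^2\lesssim1/(c_1K^2)$, with an implied constant
that does not involve $c_1$. For large $c_1$ this sum is at most $X_{bb}^2$, and
\eqref{eq:rank} gives $\dim U\geq k/2$. By \eqref{eq:count} and Step~2,
$\Lambda/\log Q\lesssim\dim U+m\lesssim\dim U$. Finally, $\log Q\lesssim\log K$.
\end{proof}

\section{Subspaces That Attain the Bound}
\label{sec:upper}
Throughout this section, $d\geq2$.

\subsection{Grid and basis functions}
A grid $0=T_0<\dots<T_M=T$ has cells $I_j=[T_{j-1},T_j]$ and size
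$I_{\max}=\max_j|I_j|$. We say that it has {\em ratio} $R\geq2$ if the lengths of
adjacent cells differ by a factor of at most $R$. The symbol $\lesssim_R$ hides a
factor $R^c$, where $c$ is a constant.

\begin{prop}
\label{prop:grid}
For every $r\geq2$, there is a grid of ratio $9r$ that contains the sampling
instants and has $M\lesssim m+\Lambda/\log r$ cells.
\end{prop}
\begin{proof}
If $t_1>0$, regard $[0,t_1]$ as one more gap. Assumption~\ref{ass:t1} gives
$h\leq t_1\leq m\max_ih_i$, so this increases $\Lambda$ by
$|\log(h_1/t_1)|\leq\Lambda+\log m$ at most. We may therefore assume $t_1=0$.

In $G_i$, insert the points $t_i+h_{i-1}r^\nu$ and $t_{i+1}-h_{i+1}r^\nu$ for
those integers $\nu\geq1$ for which the offset is at most $h_i/3$. A missing
neighbor contributes no points. In total, at most $\Lambda/\log r$ points are
inserted.

Each gap now has a central cell, of length between $h_i/3$ and $h_i$. The other
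cells grow towards it by factors between $1$ and $r$, and those next to it have
length at least $h_i/(6r)$. It remains to compare the two cells at $t_i$, where
we may suppose $h_{i-1}\leq h_i$. The left one is the central cell of $G_{i-1}$.
The right one either has length $rh_{i-1}$, or is the central cell of $G_i$, in
which case $h_i<3rh_{i-1}$. So the left and the right cell both have lengths in
$[h_{i-1}/3,3rh_{i-1}]$.
\end{proof}

Now consider any grid of ratio $R$. Let $\psi_j$ be the multiple of
$(t-T_{j-1})^d(T_j-t)^d$ with mean $1$ on $I_j$, extended by zero. For
$0\leq j\leq M$, let $\omega_j$ be the union of the cells that contain $T_j$.
Define a partition of unity by
\[
 \chi_j(t)=\frac1{|I_j|}\int_{T_{j-1}}^t\psi_j\ \text{ on }I_j,\qquad
 \chi_j=1-\chi_{j+1}\ \text{ on }I_{j+1},\qquad
 \chi_j=0\ \text{ outside }\omega_j .
\]
Let $W$ be the space of real solutions of the differential equation with
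characteristic polynomial $s^d\det(sI-A)$. It contains the derivatives of the
free responses and the polynomials of degree less than $d$. Our subspace is
\begin{equation}
 U:=\Bigl\{y:\ \dot y=\sum_{j=0}^M\chi_jq_j+\sum_{j=1}^Mb_j\psi_j,\ \
 q_j\in W,\ b_j\in\re\Bigr\}.
 \label{eq:U}
\end{equation}
We have $\dim U\leq(n+d+1)(M+1)$, and $y^{(d)}$ is Lipschitz for $y\in U$.

For $q\in W$, a cell $I\subseteq\omega_j$ and $0\leq\nu\leq d$, we have the inverse
inequality
\begin{equation}
 \max_{\omega_j}|q^{(\nu)}|\lesssim_R|I|^{-\nu-1}\int_I\chi_j|q| .
 \label{eq:inverse}
\end{equation}
To see this, note that $\tau\mapsto q(T_j+l\tau)$ solves a monic equation of order
$n+d$ whose coefficients are polynomials in $l$. Its solution space carries three
norms: that of the Cauchy data at $0$, that of $C^d[-1,1]$, and the $L^1$ norm on
$[0,1]$ or $[-1,0]$ weighted by the fixed profile of $\chi_j$. By compactness
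they are equivalent uniformly in $l\in[0,T]$. Passing from $l=|I|$ to
$l=|\omega_j|$ enlarges the Cauchy data by a factor of at most $(R+1)^{n+d}$, and
\eqref{eq:inverse} follows.

\subsection{Monotone interpolation}
For $f\in L^2$, let $\Pi f$ be the function that equals the mean of $f$ on each
cell. Let $\delta_j$ be the uniform distance on $\omega_j$ from a primitive of $f$
to the affine functions if $0<j<M$, and to the constant functions if
$j\in\{0,M\}$. Then
\begin{equation}
 \delta_j^2\leq|\omega_j|\int_{\omega_j}f^2 ,
 \label{eq:delta}
\end{equation}
so that
\[
 \beta(f):=\Bigl(\sum_{j=0}^M\delta_j^2/|\omega_j|\Bigr)^{1/2}
\]
is a seminorm with $\beta(f)^2\leq2\|f\|^2$.

The next construction lifts local approximations of $\dot y$ until they are
nonnegative, scales them down, and restores the increments with the bumps
$\psi_j$. Lifting by a constant is a familiar device in monotone
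approximation~\cite{KLP}, and the scaling resembles the limiter of~\cite{ZS}.

\begin{prop}
\label{prop:interp}
Let $y=y_0+Su\in H^d_+$ with $y_0\in\N$, and let $f=(Su)^{(d)}$. There is
$\tilde y\in U_+$ that agrees with $y$ at the grid points and for which
$g=\tilde y-y$ and $\tilde f=f+g^{(d)}$ satisfy
\begin{equation}
 \|g\|_{C^{d-1}}\lesssim_RI_{\max}^{1/2}\beta(f),\qquad
 \|\tilde f-\Pi f\|\lesssim_R\beta(f),\qquad
 |\ipr{\tilde f}{g^{(d)}}|\lesssim_R\beta(f)^2 .
 \label{eq:three}
\end{equation}
In particular, $\|g\|_{H^d}\lesssim_R\|u\|$.
\end{prop}
\begin{proof}
Write $z=\dot y\geq0$ and $e_j=|\omega_j|^{d-2}\delta_j$. Let $a_j$ be an affine
function, constant if $j\in\{0,M\}$, that is within $\delta_j$ of $(Su)^{(d-1)}$ on
$\omega_j$. Let $\pi_j$ be the polynomial with $\pi_j^{(d-2)}=a_j$ whose
derivatives of order less than $d-2$ at $T_j$ are those of $(Su)'$. Put
$p_j=\dot y_0+\pi_j+e_j\in W$. On $\omega_j$, repeated integration gives
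\begin{equation}
 z\leq p_j\leq z+2e_j,\qquad
 |(p_j-z)^{(\nu)}|\leq2|\omega_j|^{d-2-\nu}\delta_j\quad(0\leq\nu\leq d-2).
 \label{eq:pj}
\end{equation}

Let $\theta_j$ be the largest number in $[0,1]$ such that
\begin{equation}
 \theta_j\int_I\chi_jp_j\leq\int_I\chi_jz\quad\text{for each cell }I\subseteq\omega_j,
 \label{eq:theta}
\end{equation}
and put $q_j=\theta_jp_j$. If $\theta_j<1$, equality holds for some cell $I$, and
for this cell
\[
 \int_I\chi_j|p_j-q_j|=\int_I\chi_j(p_j-z)\leq2e_j|I| .
\]
By \eqref{eq:inverse} and \eqref{eq:pj}, we have in all cases
$|q_j-z|\lesssim_Re_j$ on the whole of $\omega_j$.

Let $b_j$ be the mean of $z-\chi_{j-1}q_{j-1}-\chi_jq_j$ over $I_j$. It is
nonnegative by \eqref{eq:theta}. Hence
$\tilde z=\sum\chi_jq_j+\sum b_j\psi_j$ is nonnegative and has the same integral as
$z$ over every cell. The function $\tilde y(t)=y(0)+\int_0^t\tilde z$ lies in $U_+$
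and agrees with $y$ on the grid.

To estimate it, fix $j$, put $l=|I_j|$ and $\bar\delta_j=\delta_{j-1}+\delta_j$,
and let $i\in\{j-1,j\}$. On $I_j$,
\[
 \tilde z-p_i=\chi_{j-1}(q_{j-1}-p_i)+\chi_j(q_j-p_i)+b_j\psi_j .
\]
The two functions in parentheses belong to $W$. Their absolute values on $I_j$,
and also $b_j$, are $\lesssim_Rl^{d-2}\bar\delta_j$. So \eqref{eq:inverse} and the
Leibniz rule give
\[
 |(\tilde z-p_i)^{(\nu)}|\lesssim_Rl^{d-2-\nu}\bar\delta_j\quad(0\leq\nu\leq d).
\]
We combine this with \eqref{eq:pj}, with $g(T_j)=0$, and with the identity
$(\tilde z-p_i)^{(d-1)}=\tilde f-\dot a_i$, in which $\dot a_i$ is a number. On
$I_j$ we obtain
\begin{equation}
 |g^{(\nu)}|\lesssim_Rl^{d-1-\nu}\bar\delta_j\ \ (0\leq\nu\leq d-1),\qquad
 |\tilde f-\dot a_i|\lesssim_R\frac{\bar\delta_j}{l},\qquad
 |\tilde f'|\lesssim_R\frac{\bar\delta_j}{l^2}.
 \label{eq:local}
\end{equation}

Note that $\sum_j\bar\delta_j^2/|I_j|\lesssim_R\beta(f)^2$. The first estimate in
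\eqref{eq:three} is now immediate. The second follows because
$|\Pi f-\dot a_j|\leq2\delta_j/l$ on $I_j$. For the third, write
\[
 \ipr{\tilde f}{g^{(d)}}=\bigl[\tilde fg^{(d-1)}\bigr]_0^T-\int_0^T\tilde f'g^{(d-1)}
\]
and apply \eqref{eq:local}, using $\dot a_0=\dot a_M=0$ at the end points. The last
assertion follows from
$\|g^{(d)}\|\leq\|\tilde f-\Pi f\|+\|f\|$ and $\|f\|\lesssim\|u\|$.
\end{proof}

\subsection{Convergence analysis}
Proposition~\ref{prop:interp} loses a fixed factor in the energy. To bring this
factor down to $1+\epsilon$ we refine the grid, and we need a rate that is uniform
in the data and in the sampling pattern. We obtain it from a dyadic form of
Dorronsoro's estimate~\cite{Dor}, which is \eqref{eq:dor} below, and from a
version of the hole-filling argument~\cite{Wid}. Both are proved here.

\begin{thm}
\label{thm:upper}
Let $d\geq2$, let Assumption~\ref{ass:t1} hold, and let $K>1$. There is a space
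$U$ of the form \eqref{eq:U} such that for every $y\in H^d_+$ some $\tilde y\in U_+$
satisfies
\begin{equation}
 \tilde y(t_i)=y(t_i)\quad(1\leq i\leq m),\qquad E(\tilde y)^2\leq KE(y)^2 .
 \label{eq:goal}
\end{equation}
In particular, $U$ is $K$-optimal. With a constant $\gamma$, its dimension obeys
\[
 \dim U\lesssim
 \begin{cases}
  (K-1)^{-\gamma}(m+\Lambda),&1<K\leq2,\\
  m+\Lambda/\log K,&K\geq2.
 \end{cases}
\]
\end{thm}
\begin{proof}
{\em Step 1: large $K$.}
Use the grid of Proposition~\ref{prop:grid}, and apply
Proposition~\ref{prop:interp} with $\|u\|=E(y)$. By
Proposition~\ref{prop:basic}(c), $E(\tilde y)^2\leq r^{c_3}E(y)^2$ for a constant
$c_3$. If $K\geq2^{c_3}$, take $r=K^{1/c_3}$. The range $2\leq K<2^{c_3}$ follows
from the case $K=2$. So it remains to treat $K=1+\epsilon$ with $0<\epsilon\leq1$.

{\em Step 2: nested grids.}
Start from the grid of Proposition~\ref{prop:grid} with $r=2$. The grid of level
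$\ell\geq0$ is obtained by cutting each cell into $2^\ell$ equal parts. It has
ratio $18$, size at most $2^{-\ell}T$, and $\lesssim2^\ell(m+\Lambda)$ cells. We
mark the objects that belong to it by the subscript $\ell$.

For $f\in L^2$, put $f_0=\Pi_0f$, $f_\nu=\Pi_\nu f-\Pi_{\nu-1}f$ and
$\sigma_\nu=\|f_\nu\|^2$. Then $f=\sum f_\nu$ is an orthogonal expansion. We claim
that $\beta_\ell(f_\nu)^2\leq4\cdot2^{-|\ell-\nu|}\sigma_\nu$.

If $\nu>\ell$, a primitive of $f_\nu$ vanishes on the grid of level $\nu-1$. So
\eqref{eq:delta} at level $\ell$ improves by the factor $2^{\ell+1-\nu}$, and the
claim follows. If $\nu\leq\ell$, then $\delta_j=0$ unless $T_j$ belongs to the grid
of level $\nu$. The remaining sets $\omega_j$ consist of the first and the last
level-$\ell$ cell of each level-$\nu$ cell, on which $f_\nu$ is constant. So
\eqref{eq:delta} gives $\beta_\ell(f_\nu)^2\leq2\cdot2^{\nu-\ell}\sigma_\nu$, and
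the claim follows again. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}
 \beta_\ell(f)^2\lesssim\sum_{\nu\geq0}2^{-|\ell-\nu|/2}\sigma_\nu .
 \label{eq:dor}
\end{equation}

{\em Step 3: use of optimality.}
It suffices to prove \eqref{eq:goal} when $y$ has the least energy among the
monotone functions with its sample values. Such a minimizer exists, because $E$
is a continuous seminorm, the admissible set is closed and convex, and minimizing
sequences are bounded by Proposition~\ref{prop:basic}(c). Write $y=y_0+Su$ with
$\|u\|=E(y)$. If $u=0$, Proposition~\ref{prop:interp} gives $\tilde y=y$.
Otherwise we normalize $\|u\|=1$.

Let $f=(Su)^{(d)}$, and take $g=g_\ell$ and $\tilde f$ from
Proposition~\ref{prop:interp} at level $\ell$. For $0\leq\vartheta\leq1$, the input
$u+\vartheta Lg$ generates $y+\vartheta g$, which is monotone and has the sample
values of $y$. Hence $\ipr{u}{Lg}\geq0$, and
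\[
 -\ipr{f}{g^{(d)}}\leq\ipr{u}{Lg-g^{(d)}}-\ipr{f-u}{g^{(d)}}
 \lesssim\|g\|_{C^{d-1}} .
\]
Here we used Proposition~\ref{prop:basic}(b) for the first term, and an
integration by parts and Proposition~\ref{prop:basic}(a) for the second. By
\eqref{eq:three},
\[
 \|g^{(d)}\|^2=\ipr{\tilde f}{g^{(d)}}-\ipr{f}{g^{(d)}}
 \lesssim\beta_\ell(f)^2+2^{-\ell/2}\beta_\ell(f).
\]
Also $f-\Pi_\ell f=(\tilde f-\Pi_\ell f)-g^{(d)}$, and the squared norm of this
function is $\sum_{\nu>\ell}\sigma_\nu$. With \eqref{eq:three} and \eqref{eq:dor}
we conclude that
\begin{equation}
 \|g_\ell\|_{H^d}^2+\sum_{\nu>\ell}\sigma_\nu
 \lesssim2^{-\ell}+\sum_{\nu\geq0}2^{-|\ell-\nu|/2}\sigma_\nu .
 \label{eq:hole}
\end{equation}

{\em Step 4: geometric decay.}
Let $1<\rho\leq2^{1/4}$, let $k$ be a positive integer, and put
$v_\ell=\rho^{\min(\ell,k)}$ and $Z=\sum v_\nu\sigma_\nu<\infty$. These weights
satisfy
\[
 v_\ell\leq2^{|\ell-\nu|/4}v_\nu,\qquad
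 \sum_{0\leq\ell<\nu}v_\ell\geq\frac{v_\nu-1}{\rho-1}.
\]
Multiplying \eqref{eq:hole} by $v_\ell$ and summing over $\ell$, we get
\[
 \frac{Z-\|f\|^2}{\rho-1}\leq c_4(1+Z),
\]
where the constant $c_4$ does not depend on $\rho$ or $k$. Fix $\rho$ with
$c_4(\rho-1)\leq1/2$. Then $Z\leq2\|f\|^2+1$, and letting $k\to\infty$ gives
$\sum\rho^\nu\sigma_\nu\lesssim1$.

Since $2^{-|\ell-\nu|/2}\leq\rho^{\nu-\ell}$, \eqref{eq:hole} now yields
$\|g_\ell\|_{H^d}^2\lesssim\rho^{-\ell}$. Therefore
$E(y+g_\ell)^2\leq1+c_5\rho^{-\ell/2}$ for a constant $c_5$. The least $\ell\geq0$
with $c_5\rho^{-\ell/2}\leq\epsilon$ does not depend on $y$, and it satisfies
$2^\ell\lesssim\epsilon^{-\gamma}$ with $\gamma=2\log2/\log\rho$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper}, together with
$N_{1+\epsilon}\geq N_2$, prove \eqref{eq:main}.

\begin{rem}
The discretization in~\cite{NM} rests on two hypotheses: the derivatives of the
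basis outputs are Lipschitz, and some admissible output has $\dot y>0$ on
$[0,T]$. Both hold automatically for \eqref{eq:U}, which contains $y(t)=t$.
\end{rem}

\begin{rem}
Some smallness of $\lambda$ is necessary in Theorem~\ref{thm:lower}. On a uniform
grid, which need not contain the samples, \eqref{eq:local} gives
$\max|g|\lesssim M^{1/2-d}E(y)$. Hence $J(\tilde y)\lesssim J(y)$ as soon as
$M^{2d-1}\geq\sum_iw_i/\lambda$, whatever the value of $\Lambda$.
\end{rem}

\section{Systems of Relative Degree One}
\label{sec:one}
For $d=1$ the energy does not control the slope pointwise, and $\Lambda$ plays no
role. The answer depends instead on $\N':=\{\dot y_0:y_0\in\N\}$.

\begin{thm}
\label{thm:one}
Let $d=1$.
\begin{enumerate}
\item[(a)] Suppose that $\dim\N'\geq2$, that $\N'$ contains a nonzero function
which is nonnegative on $[0,T]$, and that no nonzero element of $\N$ vanishes at
all sampling instants. Then, whatever $K$, $\lambda$ and $w$ are, no
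finite-dimensional subspace is $K$-optimal for $(\lambda,w)$.
\item[(b)] Suppose that $\dim\N'\leq1$, or that $\N'$ contains no nonzero function
which is nonnegative on $[0,T]$. Then
$0\leq N_{1+\epsilon}-m\lesssim\epsilon^{-2}$ for $0<\epsilon\leq1$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) The cone of nonnegative functions in $\N'$ is closed and contains no line.
Move from a nonzero element of the cone along a line that misses the origin. This
gives $p,q\in\N'$ such that $p\geq0$, $p\neq0$, and $p+\vartheta q$ takes a negative
value for every $\vartheta>0$. Since $p$ is analytic, the measure of
$\Omega_\vartheta=\{t:p(t)+\vartheta q(t)<0\}$ tends to zero with $\vartheta$. Put
$v_\vartheta=\max(-p-\vartheta q,0)\neq0$.

Take as data the samples of a function $y_\vartheta\in\N$ with derivative
$p+\vartheta q$. Then
\[
 J(y_\vartheta+g)=\lambda E(g)^2+\sum_iw_ig(t_i)^2 .
\]
By Proposition~\ref{prop:basic} and the hypothesis on the sampling instants, this
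expression is equivalent to $\|g\|_{H^1}^2$, with factors independent of
$\vartheta$. The choice $g(t)=\int_0^tv_\vartheta$ shows that the optimal cost is
$O(\|v_\vartheta\|^2)$.

If $U$ is $K$-optimal for $(\lambda,w)$, there is thus $g_\vartheta\in U+\N$ with
$\|\dot g_\vartheta\|=O(\|v_\vartheta\|)$ and $\dot g_\vartheta\geq v_\vartheta$ on
$\Omega_\vartheta$. The unit vectors $\dot g_\vartheta/\|\dot g_\vartheta\|$ keep a
fixed part of their norm on sets whose measure tends to zero. They have no
convergent subsequence as $\vartheta\to0$, so $\dim U=\infty$.

(b) Letting $\lambda\to0$ shows that the sample vectors of a $K$-optimal space,
which form a closed subspace of $\re^m$, include all increasing vectors. So
$N_K\geq m$.

For the upper bound, let $y=y_0+Su\in H^1_+$ with $\|u\|=E(y)$. If $\dim\N'\leq1$,
then $\N'\subseteq\re e$ for a function $e(t)=\exp(at)$ with real $a$. Otherwise
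put $e=1$. In that case compactness of the unit sphere of $\N'$ and
$\dot y\geq0$ give
$\|\dot y_0\|_{H^1}\lesssim\|\max(-\dot y_0,0)\|\leq\|(Su)'\|$.
By Proposition~\ref{prop:basic}(a), in both cases
\[
 \dot y=\eta e+u+v,\qquad\eta\in\re,\quad\|v\|_{H^1}\lesssim\|u\| .
\]
Join the sampling instants to a uniform grid with $k$ cells. Define $\tilde y$ by
$\tilde y(0)=y(0)$ and $\dot{\tilde y}=e\,\Pi\dot y/\Pi e\geq0$. This function lies
in a fixed space of dimension at most $m+k+1$, and $g=\tilde y-y$ vanishes on the
grid.

The term $\eta e$ is reproduced exactly, and $|e/\Pi e-1|\lesssim1/k$. Hence
$\|u+\dot g-\Pi u\|\lesssim\|u\|/k$ and $\max|g|\lesssim k^{-1/2}\|u\|$. By
Proposition~\ref{prop:basic}(b),
$E(\tilde y)\leq\|u+Lg\|\leq(1+ck^{-1/2})\|u\|$ for a constant $c$. It remains to
take $k\asymp\epsilon^{-2}$ large enough.
\end{proof}

\section{Examples}
\label{sec:ex}
We first show the layer of Section~\ref{sec:lower} in the simplest case. Let
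$P(s)=1/s^2$ and $(t_1,t_2,t_3)=(0,\delta,1)$ with $\delta\leq1/2$, and take the
data $(0,\delta,\delta+1/16)$. They are interpolated by the curve whose slope is
$1$ on $[0,\delta]$, falls linearly to $0$ on $[\delta,\delta+1/8]$, and then stays
$0$. This curve has $E^2=8$.

Now let $y$ be a monotone $C^1$ interpolant that is cubic on each gap. The
two-point Radau rule on $[\delta,1]$ gives $(1-\delta)\dot y(\delta)/4\leq1/16$, so
$\dot y(\delta)\leq1/2$. Since $\dot y$ has mean $1$ on $[0,\delta]$, we get
$E(y)^2\geq1/(4\delta)$. The space of~\cite{FC} thus loses a factor of at least
$1/(32\delta)$. By \eqref{eq:main}, the factor $2$ requires a dimension of order
$\log(1/\delta)$, whichever basis functions are used.

Next, take the plant and the horizon of~\cite{NM},
\[
 P(s)=\frac1{s^2(s^2+1)},\qquad T=7 .
\]
For uniform sampling, $\Lambda=0$. Then $O(m)$ basis functions give any fixed
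factor $K>1$, while $V_m$ gives none if $m\geq4$. If $t_1=0$ and the interior
instants are drawn independently and uniformly, then $h_{i+1}/h_i$ is distributed
as a ratio of two independent exponential variables. The mean of $\Lambda$ is
therefore $2(m-2)\log2$, and $O(m)$ basis functions suffice on average.

Suppose instead that $t_1=0$ and that the samples come in pairs, with gaps
alternating between $h$ and $\Delta h$, where $\Delta\geq2$. Then
$\Lambda=(m-2)\log\Delta$, and $N_2\asymp m\log\Delta$. If $bm$ unknowns are
allowed, where $b$ exceeds a certain constant, the best attainable factor $K\geq2$
lies between $\Delta^{c/b}$ and $\max(2,\Delta^{c'/b})$, for constants $c$ and
$c'$.

Finally, consider a minimal realization of the stable, minimum-phase plant
\[
 P(s)=\frac{s+3}{(s+1)(s+2)} .
\]
Here $\N=\N'=\mathrm{span}\{e^{-t},e^{-2t}\}$, and a nonzero free response has at
most one zero. So Theorem~\ref{thm:one}(a) applies to every sampling pattern, and
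no finite basis gives a finite factor.

\section{Conclusion}
\label{sec:concl}
We have determined how much of the representer theorem survives a monotonicity
constraint. For relative degree at least two and under Assumption~\ref{ass:t1}, a
subspace that is optimal within a factor $K\geq2$ for all data, weights and
smoothing parameters needs a dimension of order $m+\Lambda/\log K$, and explicit
subspaces attain this order. For relative degree one, a finite basis need not
exist. We have not found the best exponent $\gamma$ in \eqref{eq:main}, nor the
optimal dimension for a prescribed $\lambda$ outside the range \eqref{eq:small}.

\end{document}
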